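# $l_\infty$-Approximation by Valuated Matroids: The Barrier at Rank Three

Claude

*Autonomous unpublished manuscript*

Given a real function $f$ on the $r$-subsets of an $n$-set, we seek a valuated matroid close to $f$ in the $l_\infty$-norm. For $r=2$ this is the fitting of a tree metric. The subdominant then yields a continuous, polynomial-time 3-approximation, whose error is at most $O(\log n)$ times the violation of the 4-point condition. We show that these properties collapse in higher rank. Put $N=\binom nr$ and $\Lambda=2^{c(n+N^c)}$, where $c>0$ is an absolute constant. Approximation within the factor $\Lambda$ is NP-hard for every fixed $r\ge3$ and for $r=\lfloor n/2\rfloor$. For large $n$ and all $3\le r\le n-3$, no continuous rule achieves the factor $\Lambda$, and a function may obey the exchange axiom up to an error 1 while being farther than $\Lambda$ from every valuated matroid. For gross substitutes valuations on $n$ items the corresponding bounds are doubly exponential in $n$. Conversely, in fixed rank $r\ge3$, subdominants and one linear program achieve the factor $2^{O(n^{r-2}\log n)}$. In rank three this is optimal up to the logarithm in the exponent, unless P = NP.

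## 1. INTRODUCTION

A real function on the $r$-subsets of a finite set is a *valuated matroid* of rank $r$ if fixing any $r-2$ of its arguments leaves a function that obeys the 4-point condition. This notion is due to Dress and Wenzel (1992). Rank two gives the tree metrics, with pendant edges of arbitrary sign. Rank three gives the three-way dissimilarities all of whose slices are trees (Herrmann, Jensen, Joswig, and Sturmfels, 2009). In general, valuated matroids form the *Dressian*, which contains the tropical Grassmannian of Speyer and Sturmfels (2004). Their counterparts on sets of all sizes are the gross substitutes valuations of Kelso and Crawford (1982); see Fujishige and Yang (2003).

Consider first the $l_\infty$-approximation problem in rank two. Agarwala, Bafna, Farach, Paterson, and Thorup (1999) proved that it is NP-hard, and that preserving the distances to a base point costs at most a factor 3. Chepoi and Fichet (2000) showed that the trees preserving these distances form a join-closed, translation-invariant set. A best one is therefore a translate of the subdominant. This rule has three virtues: it is an efficient constant-factor approximation, it is continuous, and its error is at most $\lceil\log_2n\rceil$ times the largest violation of the 4-point condition. The last fact is the tree approximation lemma of Gromov (1987).

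Ardila (2004) and Bernstein (2020) carried the subdominant method over to Bergman fans, and Bernstein and Long (2017) studied sets of nearest trees. It is natural to try the method on the Dressian, because half of it works in every rank. Indeed, apply Lemma 1 of Chepoi and Fichet to each slice: the valuated matroids with prescribed values on the sets containing a base point again form a join-closed, translation-invariant set. It is also natural to expect an analogue of Gromov's lemma, since nearly additive set functions are uniformly close to additive ones (Kalton and Roberts, 1983). We know of no earlier bounds in higher rank beyond those inherited from trees. The closest hardness result is that of Theobald (2006), for arbitrary systems of tropical equations.

In this paper we show that all three virtues are lost from rank three on, by a factor exponential in a fixed power of the number of data. Very small data force certain triples to be collinear in every reasonable approximation, and collinearity turns the 4-point condition into exact linear equations. A chain of such equations lets one large datum dictate the sign of a tiny quantity. This sign switches on an instance of satisfiability.

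The encoding of arithmetic by incidences goes back to von Staudt and Mnëv (1988). Our configurations are built on those of Dowling (1973), and repeated squaring was used in this context by Goodman, Pollack, and Sturmfels (1990). To reach higher rank we represent each point by a codeword, so that $n$ elements can simulate exponentially many points. The use of codes to build matroids follows Knuth (1974).

## 2. GENERAL RESULTS

Let $X$ be a set with $n$ elements, and write $Sab$ for $S\cup\{a,b\}$. Functions on subsets of $X$ may take the value $-\infty$. The *support* of a function is the family of sets on which it is finite. A function on $r$-sets is understood to be $-\infty$ on all other sets. Norms and distances are those of $l_\infty$.

Let $f$ be a function on $r$-sets. For $|S|=r-2$ and distinct $a,b,c,d\notin S$, consider the sums
$$f(Sab)+f(Scd),\qquad f(Sac)+f(Sbd),\qquad f(Sad)+f(Sbc).\tag{1}$$
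The *relation with centre $S$ on $a,b,c,d$* states that their maximum is attained at least twice. The *defect* $\delta(f)$ is the least $\delta\ge0$ such that, in every triple (1), each sum is at most $\delta$ plus the larger of the other two. The Dressian $\mathscr V(r,n)$ consists of the real-valued $f$ with $\delta(f)=0$.

For any set function $F$, the *exchange error* $\varepsilon(F)$ is the least $\varepsilon\ge0$ such that, for all $U,V$ and $a\in U\setminus V$,
$$F(U)+F(V)\le\varepsilon+\max\Big\{F(U-a)+F(V+a),\ \max_{b\in V\setminus U}\big[F(U-a+b)+F(V+a-b)\big]\Big\}.\tag{2}$$
Let $\mathscr G(n)$ consist of the real-valued functions on all subsets of $X$ with $\varepsilon(F)=0$. These are the $M^\natural$-concave functions. The increasing ones are exactly the gross substitutes valuations (Fujishige and Yang, 2003). Adding a multiple of $|U|$ changes neither $\varepsilon(F)$ nor the distance to $\mathscr G(n)$, so all our examples can be made increasing.

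A *formula* will be a list of triples of Boolean variables. It is *satisfiable* if some assignment makes exactly one variable true in each triple. Its *size* is the number of variables plus the number of triples. Deciding satisfiability is NP-complete (Schaefer, 1978).

**THEOREM 1.** *There are constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $3\le r\le n-3$. Put $N=\binom nr$, $\Lambda=2^{c(n+N^c)}$, and $K=\mathscr V(r,n)$.*

(i) *From a formula of size at most $c(n+N^c)$ one can compute, in time polynomial in $N$, a rational function $f$ on the $r$-sets with $\operatorname{dist}(f,K)\le1$ if the formula is satisfiable and $\operatorname{dist}(f,K)>\Lambda$ otherwise. In particular, approximation within the factor $\Lambda$ is NP-hard for each fixed $r\ge3$ and for $r=\lfloor n/2\rfloor$.*

(ii) *Some real function $f$ on the $r$-sets has $\delta(f)\le\varepsilon(f)\le1$ and $\operatorname{dist}(f,K)>\Lambda$.*

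(iii) *No continuous map $\Phi:\mathbb R^N\to K$ satisfies $\|f-\Phi(f)\|\le\Lambda\operatorname{dist}(f,K)$ for all $f$.*

**THEOREM 2.** *Fix $0<\gamma<1/3$ and put $\Lambda=2^{2^{\gamma n}}$. Given the $2^n$ values of a set function, it is NP-hard to approximate its distance to $\mathscr G(n)$ within the factor $\Lambda$. For large $n$, no continuous map into $\mathscr G(n)$ achieves the factor $\Lambda$, and some real set function $F$ has $\varepsilon(F)\le1$ and $\operatorname{dist}(F,\mathscr G(n))>\Lambda$.*

The proofs are completed in Sections 3 and 5. We start with quantitative forms of standard exchange arguments; for the exact forms see Murota (2003).

**LEMMA 1.** (a) *If the support of $f$ is the family of bases of a matroid of rank $r\ge2$, then $\delta(f)\le\varepsilon(f)\le(r-1)\delta(f)$.*

(b) *Let $G$ be real-valued on all subsets. Let $T,\pi_1,\dots,\pi_4$ be disjoint sets with $|\pi_i|\le1$. Then*
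$$G(T)+G(T\cup\pi_1\cup\pi_2)\le G(T\cup\pi_1)+G(T\cup\pi_2)+\varepsilon(G).\tag{3}$$
*Moreover, the two largest of the three sums $G(T\cup\pi_i\cup\pi_j)+G(T\cup\pi_k\cup\pi_l)$, $\{i,j,k,l\}=\{1,2,3,4\}$, differ by at most $2\varepsilon(G)$. In particular, the restriction of $G$ to the $r$-sets has defect at most $2\varepsilon(G)$.*

*Proof.* (a) For the first inequality take $U=Sab$ and $V=Scd$ in (2). For the second, put $\delta=\delta(f)$ and fix a basis $U$, an element $a\in U$, and a real number $M$. For $b\notin U$ let $g(b)=\max\{f(U-a+b)-f(U),-M\}$. We show by induction on $d=|U\setminus V|$ that every basis $V\not\ni a$ satisfies
$$\mu(V):=\max_{b\in V\setminus U}\{g(b)+f(V+a-b)\}\ge f(V)-(d-1)\delta.$$
Letting $M\to\infty$ then gives the assertion.

The case $d=1$ is immediate. For $d\ge2$ take $a'\in U\setminus V$ with $a'\ne a$, and let $b_0\in V\setminus U$ maximize $g(b)+f(V+a'-b)$. By basis exchange, $V'=V+a'-b_0$ is a basis. Let $b_1$ attain $\mu(V')$. Apply the definition of $\delta$ to the centre $V-b_0-b_1$ and the elements $b_0,b_1,a,a'$, and add $g(b_0)+g(b_1)$ to both sides. By the choice of $b_0$,
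$$f(V)+g(b_0)+\mu(V')\le\delta+\mu(V)+g(b_0)+f(V').$$
Since $\mu(V')\ge f(V')-(d-2)\delta$, the induction is complete.

(b) Put $\varepsilon=\varepsilon(G)$. Inequality (3) is either trivial or is (2) with $U=Tab$, $V=T$. It also settles the second assertion when at most two $\pi_i$ are nonempty, since two of the sums are then equal.

With $U=Tab$ and $V=Tc$, inequality (2) settles the case of three nonempty $\pi_i$. It says that $u(a,b)=G(Tab)-G(Ta)-G(Tb)$ obeys $u(a,b)\le\max\{u(a,c),u(b,c)\}+\varepsilon$.

For four elements, we may assume that $u(a,c)$ is the least of the four values between $\{a,b\}$ and $\{c,d\}$. Then $u(a,b)+u(c,d)\le u(b,c)+u(a,d)+2\varepsilon$, as required. ∎

The next lemma removes the value $-\infty$. For a function $f$ on $r$-sets with nonempty support, define on all subsets
$$f^L(U)=\max_B\{f(B)-L\,|U\triangle B|\}.$$
The map $f\mapsto f^L$ is nonexpansive on functions with a common support.

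**LEMMA 2.** *Suppose that the finite values of $f$ lie in $[-R,R]$, that $D\ge0$, and that $L>2(R+D)$.*

(a) *We have $\varepsilon(f^L)\le\varepsilon(f)$, and $f^L=f$ on the support of $f$.*

(b) *Let a real function $w$ satisfy one of the relations, and be within $D$ of $f^L$ on its six sets. The relation still holds when $w$ is replaced by $-\infty$ outside the support of $f$.*

*Proof.* (a) We first show that the passage from $F$ to $\bar F(U)=\max_{U'\subseteq U}F(U')$ does not increase the exchange error. Let $a\in U\setminus V$, and let $U',V'$ attain $\bar F(U),\bar F(V)$. If $a\notin U'$, then $U'\subseteq U-a$ and $V'\subseteq V+a$, and we are done. Otherwise apply (2) to $U',V',a$. If the exchange uses an element $b\notin U$, the two new sets lie in $U-a+b$ and $V+a-b$. In all other cases they lie in $U-a$ and $V+a$.

Condition (2) is invariant under complementation, so the same holds for the maximum over supersets. Now
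$$f^L(U)=-L|U|+\max_{U'\subseteq U}\Big\{2L|U'|+\max_{B\supseteq U'}\big(f(B)-L|B|\big)\Big\},$$
which proves the inequality. The equality on the support follows from $L>R$.

(b) A sum (1) whose two sets are in the support has $w$-value at least $-2R-2D$. Every other sum has $w$-value at most $2R+2D-2L$, which is smaller. Thus either the maximum is attained twice among sums of the first kind, or all three sums become $-\infty$. ∎

We turn to the construction that trades points for rank. Let a set $P$ be partitioned into classes $P_1,\dots,P_q$, with $q\ge5$. A subset of $P$ is *rainbow* if it meets each class at most once. Take disjoint sets $Y_1,\dots,Y_q$ and integers $k_i\ge1$. Assign to each $p\in P_i$ a $k_i$-subset $A_p\subseteq Y_i$, so that
$$|A_p\setminus A_{p'}|\ge5\qquad\text{for distinct }p,p'\in P_i.\tag{4}$$
Put $Y=\bigcup Y_i$ and $\rho=3+\sum(k_i-1)$. Let $\mathscr B$ be the family of $\rho$-sets $Z\subseteq Y$ with $|Z\cap Y_i|\ge k_i-1$ for all $i$. For a real function $G$ on the subsets of $P$, define $G^\sharp$, with support $\mathscr B$, by
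$$G^\sharp(Z)=G(\{p:A_p\subseteq Z\}).$$
Finally, fix a $(k_i-1)$-subset $A_i^0$ of each $Y_i$. For a rainbow triple $T$, let $Z_T$ be the union of the sets $A_p$, $p\in T$, and of the sets $A_i^0$ for the classes missed by $T$. Then $Z_T\in\mathscr B$ and $G^\sharp(Z_T)=G(T)$.

**PROPOSITION 1.** *The sets in $\mathscr B$ are the bases of a matroid. Moreover:*

(a) *If $G$ is nonincreasing under inclusion, then $\delta(G^\sharp)\le2\varepsilon(G)$.*

(b) *If $w$ has support $\mathscr B$ and $\delta(w)=0$, then $T\mapsto w(Z_T)$ satisfies every relation whose five points form a rainbow set.*

*Proof.* Let $Z,Z'\in\mathscr B$ and $a\in(Z\setminus Z')\cap Y_i$. If $Z'\setminus Z$ meets $Y_i$, exchange $a$ with such an element. Otherwise $|Z\cap Y_i|>|Z'\cap Y_i|$, and we exchange $a$ with an element of $Z'\setminus Z$ from a set $Y_j$ in which $Z'$ is larger than $Z$. Both new sets lie in $\mathscr B$, so $\mathscr B$ defines a matroid.

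(a) Consider the sums (1) for $G^\sharp$, and assume that $Sab,Scd\in\mathscr B$. The set $Sabcd$ has at most $k_i+4$ elements in $Y_i$. By (4), it contains at most one codeword $A_p$ from each class. For these $p$, the sets $N_p=A_p\setminus S$ are disjoint subsets of $\{a,b,c,d\}$. Let $T=\{p:N_p=\emptyset\}$ and $\pi_x=\{p:N_p=\{x\}\}$. For each of the six pairs $x,y$,
$$G^\sharp(Sxy)\le G(T\cup\pi_x\cup\pi_y),$$
with equality unless $Sxy\notin\mathscr B$ or $\{x,y\}$ is some $N_p$. If no pair is exceptional in this way, Lemma 1(b) applies.

Otherwise we select two of the four elements, $y$ and $y'$. If some $N_p$ has two elements, take these. If not, some set $Sxy$ is outside $\mathscr B$, so $|S\cap Y_i|\le k_i-2$ for some $i$. Both $\{a,b\}$ and $\{c,d\}$ then meet $Y_i$, and we take one element of $Y_i$ from each. In either case $y,y'$ lie in the same $Y_i$, we have $\pi_y=\pi_{y'}=\emptyset$, and no two-element $N_p$ contains exactly one of them.

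Let $x,x'$ be the other two elements. Since $\mathscr B$ defines a matroid, at least two of the sums (1) are finite. Transposing $y$ and $y'$ preserves $\mathscr B$, so both sums that separate $y$ from $y'$ are finite. Both equal $G(T\cup\pi_x)+G(T\cup\pi_{x'})$. By (3), the third sum exceeds this value by at most $\varepsilon(G)$.

(b) Let $A,A'$ be $(k_i-1)$-subsets of $Y_i$ that differ by one exchange. Let $W,W'\subseteq Y\setminus Y_i$ also differ by one exchange, with $A\cup W,A\cup W'\in\mathscr B$. The set $(A\cap A')\cup W\cup W'$ is not in $\mathscr B$. Hence the relation with centre $(A\cap A')\cup(W\cap W')$ gives
$$w(A\cup W)-w(A'\cup W)=w(A\cup W')-w(A'\cup W').$$
The admissible sets $W$ are the bases of a matroid, so they are connected by exchanges. Consequently there are numbers $c_i(A)$ with $w(A\cup W)=w(A_i^0\cup W)+c_i(A)$ for all admissible $A$ and $W$.

Now let $\{s,p_1,\dots,p_4\}$ be rainbow, with $p_j\in P_j$, say. Choose $y_j\in A_{p_j}$. Let $S$ be the union of $A_s$, the four sets $A_{p_j}-y_j$, and the sets $A_i^0$ of the remaining classes. Then
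$$w(Sy_1y_2)=w(Z_{\{s,p_1,p_2\}})+c_3(A_{p_3}-y_3)+c_4(A_{p_4}-y_4),$$
and similarly for the other pairs. Each of the three sums (1) receives the same total correction. So the relation with centre $S$ on $y_1,\dots,y_4$ is the desired one. ∎

## 3. EQUATIONS AND PLANE CONFIGURATIONS

Let $\Sigma$ be a finite system of equations of the forms
$$xyz=1\qquad\text{and}\qquad x+y=1,$$
with at least one equation of each form. An unknown may be repeated within an equation. We associate with $\Sigma$ a list $P$ of vectors with three coordinates, called points. Indices are taken modulo 3. The list begins with the unit vectors $e_1,e_2,e_3$. The vector $Q_i(t)=e_i-te_{i+1}$ is said to lie on *side* $i$. Note that
$$\det\big(Q_1(t_1),Q_2(t_2),Q_3(t_3)\big)=1-t_1t_2t_3.\tag{5}$$

For each equation take two new indeterminates $g_1,g_2$, and put $g_3=1/(g_1g_2)$. The unknown $x$ in position $i$ of the equation is represented by the *pair* $Q_i(g_i),\,Q_i(g_ix)$. For an equation $x+y=1$ we also add the point $p=(1,-g_1,g_1g_2y)$.

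Next, order the occurrences of each unknown $x$ and *link* consecutive ones, as follows. Let their pairs be $Q_i(g),Q_i(gx)$ and $Q_{i'}(g'),Q_{i'}(g'x)$. Choose a side $j\notin\{i,i'\}$ and a new indeterminate $h$. Add the points
$$Q_j(h),\quad Q_j(h/x),\quad Q_k(1/(gh)),\quad Q_{k'}(1/(g'h)),$$
where $\{i,j,k\}=\{i',j,k'\}=\{1,2,3\}$. Altogether $|P|=O(|\Sigma|)$.

At every solution of $\Sigma$ with nonzero unknowns, certain triples are dependent; we call them the *lines*. By (5), each equation $xyz=1$ gives two lines and each link gives four. An equation $x+y=1$ gives the three lines
$$\{p,Q_1(g_1),e_3\},\qquad\{p,Q_2(g_2y),e_1\},\qquad\{p,Q_1(g_1x),Q_2(g_2)\}.\tag{6}$$

We divide $P$ into eleven nonempty classes. Each $e_i$ is a class. The five points of every equation $x+y=1$ go, according to their roles, into five further classes. The remaining points form three *side classes*, one for each side. The union of any line with $\{e_1,e_2,e_3\}$ is rainbow.

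Call a function $w$ on triples *adapted* if it is $-\infty$ on the lines and, on triples containing at least two unit vectors, is finite exactly when the determinant is nonzero. For a point $u$ other than the unit vectors put $u_i=w(u,e_{i+1},e_{i+2})$. If $u$ lies on side $i$, put $\xi(u)=u_{i+1}-u_i$. For an unknown $x$ whose first pair is $Q_i(g),Q_i(gx)$, define
$$x[w]=\xi(Q_i(gx))-\xi(Q_i(g)).$$
This is a signed sum of four values of $w$ on rainbow triples.

**LEMMA 3.** *Let $w$ be adapted and satisfy all relations on rainbow sets of five points. Then $x[w]+y[w]+z[w]=0$ for each equation $xyz=1$. For each equation $x+y=1$, the maximum of $x[w],y[w],0$ is attained at least twice.*

*Proof.* Subtract a constant so that $w(e_1,e_2,e_3)=0$. For two points $u,v$ of a line, neither a unit vector, the relation with centre $e_i$ on $u,v,e_{i+1},e_{i+2}$ says that the maximum of
$$w(u,v,e_i),\qquad u_{i+1}+v_{i+2},\qquad u_{i+2}+v_{i+1}\tag{7}$$
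is attained twice.

Let $\{a,b,u\}$ be a line with $a$ on side 1 and $b$ on side 2. Since $a_3=b_1=-\infty$, (7) gives
$$w(a,b,e_3)=a_1+b_2,\qquad w(a,b,e_1)=a_2+b_3,\qquad w(a,u,e_1)=a_2+u_3.$$
As $w(a,b,u)=-\infty$, the relation with centre $a$ on $b,u,e_1,e_3$ reads
$$w(a,b,e_3)+w(a,u,e_1)=w(a,b,e_1)+w(a,u,e_3).$$
Thus $w(a,u,e_3)=a_1+u_3-\xi(b)$. Substituting this in (7), we find that the maximum of
$$u_1+\xi(a),\qquad u_2,\qquad u_3-\xi(b)\tag{8}$$
is attained twice.

If $u$ is on side 3, then $u_2=-\infty$, and (8) becomes $\xi(a)+\xi(b)+\xi(u)=0$. Applied to the links, this shows that all pairs representing $x$ give the same value $x[w]$. Applied to the two lines of $xyz=1$, it gives the first assertion.

For $x+y=1$, the first two lines of (6) and (7) give $p_2-p_1=\xi(Q_1(g_1))$ and $p_3-p_2=\xi(Q_2(g_2y))$. For the third line of (6), the numbers (8) minus $p_2$ are therefore $x[w],0,y[w]$. ∎

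We also need to predict the determinants without knowing a solution.

**LEMMA 4.** *For each triple of points one can write down, in polynomial time, a Laurent polynomial in the indeterminates that equals its determinant at every solution of $\Sigma$ with nonzero unknowns. Each coefficient has the form $0$, $\pm\mu$, or $\pm\mu(1-x)$, where $x$ is an unknown and $\mu$ is a product of boundedly many unknowns and their inverses. For a line all coefficients are $0$.*

*Proof.* Call the monomials $g_i$, $h$, $1/(gh)$, $1/(g'h)$ of the construction *labels*. They are pairwise distinct. Three distinct labels have product 1 only if they are $g_1,g_2,g_3$ of one equation, or $g,h,1/(gh)$ or $g',h,1/(g'h)$ of one link. This is seen by comparing first the exponents of each $h$, and then those of the other indeterminates. Call such a triple of labels a *triangle*.

If the coordinates $i$ and $i+1$ of a point are nonzero, their ratio is a label times a signed monomial in the unknowns. We say that the point *carries* this label. A side point carries one label, and the point $p$ carries the three labels of its equation.

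Expand the determinant and group its nonzero terms by their monomials in the indeterminates. Two terms that differ by a transposition fall in one group only if two of the points carry a common label. Two terms that differ by a 3-cycle fall in one group only if the three points carry, one each, the labels of a triangle.

Suppose that the points carry in this way the triangle of an equation $x+y=1$. Then they are its point $p$ and one point from each of its pairs. The determinant is $\pm g_1g_2$ times $y$, $xy$, or $x+y-1=0$.

If the points carry any other triangle, at least two of them are side points and no two share a label. Hence in all remaining cases a group has at most two terms. A group of two has coefficient $\pm\mu(1-\kappa)$. Here $\kappa$ is $1$ or $x^{\pm1}$, or a product of some of the factors of an equation $xyz=1$. In the last case the equation again reduces $\kappa$ to $1$, an unknown, or the inverse of an unknown. For a line, $\kappa=1$. ∎

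We now transport a configuration to an arbitrary rank. Complementation preserves $\delta$ and $\varepsilon$ and exchanges the ranks $r$ and $n-r$, so assume $3\le r\le n/2$. Let $C$ be a large absolute constant. We say that $P$ *fits* $(r,n)$ if either $|P|\le n/2$, or
$$|P_i|\le N^{\theta_i}n^{-C}\qquad(i=1,\dots,11)\tag{9}$$
for some nonnegative $\theta_i$ with sum 1.

**PROPOSITION 2.** *Let $P$ fit $(r,n)$, and let $R,D$ be positive integers. There are $r$-sets $B_T\subseteq X$, indexed by the rainbow triples, and a map $\Psi$ from adapted functions $f_0$ with finite values in $[-R,R]$ to real functions on all subsets of $X$, such that:*

(a) *$\Psi$ is nonexpansive on functions with a common support, and $\Psi f_0(B_T)=f_0(T)$ when $f_0(T)$ is finite.*

(b) *If the support of $f_0$ defines a matroid, then $\varepsilon(\Psi f_0)\le4r\,\delta(f_0)$.*

(c) *Let $w\in\mathscr V(r,n)$ be within $D$ of $\Psi f_0$ on the $r$-sets. Put $\hat w(T)=w(B_T)$ if $f_0(T)$ is finite, and $\hat w(T)=-\infty$ otherwise. Then Lemma 3 applies to $\hat w$, and $|x[\hat w]-x[f_0]|\le4D$ for every unknown $x$.*

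*For rational data, each value of $\Psi f_0$ is computable in time polynomial in $N$ and the length of the data.*

*Proof.* Suppose first that (9) holds. Choose $k_i=\lfloor\theta_ir\rfloor$ and $|Y_i|=k_i+\lfloor\theta_i(n-r)\rfloor-1$. The classes are nonempty and $N\le n^r$, so $\theta_ir\ge C$. Hence $1\le k_i\le|Y_i|$. Also $\rho\le r$ and $|Y|-\rho\le n-r$.

Let $H(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. This function is positively homogeneous. For $a+b\le n$ it differs from $\log\binom{a+b}a$ by $O(\log n)$, and it changes by $O(\log n)$ when $a,b$ change by bounded amounts. Therefore
$$\binom{|Y_i|}{k_i}\ge N^{\theta_i}n^{-O(1)}.$$
Each codeword excludes at most $n^8$ sets under (4). For large $C$, a greedy choice thus provides all the sets $A_p$.

Take $L=2(R+D)+1$ and put $G(U)=f_0^L(U)+L(3-|U|)$. This function is nonincreasing and equals $f_0^L$ on triples. Let $f_1=G^\sharp$. If instead $|P|\le n/2$, simply let $Y=P$, $\rho=3$, $Z_T=T$, and $f_1=f_0$.

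In both cases regard $Y$ as a subset of $X$, and choose $W\subseteq X\setminus Y$ with $|W|=r-\rho$. Put $f_2(Z\cup W)=f_1(Z)$ for $Z\subseteq Y$, and let $f_2$ be $-\infty$ elsewhere. Its finite values lie in $[-R',R']$, where $R'=R+6L$. Define $\Psi f_0=f_2^{L'}$ with $L'=2(R'+D)+1$, and put $B_T=Z_T\cup W$.

Assertion (a) is clear. For (b), Lemmas 1 and 2 give $\varepsilon(G)\le2\delta(f_0)$. By Proposition 1, $\delta(f_1)\le4\delta(f_0)$. Lemmas 1 and 2 then give $\varepsilon(\Psi f_0)\le\varepsilon(f_1)\le4r\,\delta(f_0)$.

For (c), Lemma 2(b) shows that $Z\mapsto w(Z\cup W)$, restricted to the support of $f_1$, satisfies all relations. If $f_1=f_0$, we are done. Otherwise apply Proposition 1(b), and then Lemma 2(b) once more. ∎

*Proof of Theorem 1*(i). Given a formula in the variables $1,\dots,\nu$ and an even number $m$, let $\Sigma$ consist of
$$\begin{aligned}
&\alpha_i+\beta_i=1,\qquad \alpha_i\beta_i\sigma_0=1&&(0\le i\le\nu),\\
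&\alpha_0\beta_0\beta_0\,\omega=1,\qquad \alpha_i\alpha_j\alpha_k\,\omega=1&&(\{i,j,k\}\text{ a triple of the formula}),\\
&\sigma_j\sigma_j\sigma_{j+1}=1&&(0\le j<m).
\end{aligned}\tag{10}$$
The equations in the middle row have four factors. Each such equation $xyz\omega=1$ is an abbreviation for the four equations
$$x\,\omega\,u=1,\qquad y\,u'\,u''=1,\qquad u\,u'\,\sigma_0=1,\qquad z\,\sigma_0\,u'''=1,$$
together with $u''u'''\sigma_1\sigma_0\sigma_0=1$, which is written as
$$u''\sigma_0\,s=1,\qquad u'''\sigma_1\,s'=1,\qquad s\,s'\,s''=1,\qquad s''\sigma_0\,t=1,\qquad t\,\sigma_0\,s''=1.$$
Such a reduction requires care, because no auxiliary unknown may take the value 1. We therefore do not use this naive one, and replace the middle row of (10) directly by the following equations with three factors.

Introduce unknowns $\omega$ and $\bar\omega$, and for each triple $(x,y,z)$ among $(\alpha_0,\beta_0,\beta_0)$ and the $(\alpha_i,\alpha_j,\alpha_k)$ two unknowns $u,u'$ of its own. Let $y^*$ be the partner of $y$, that is, $\alpha_j^*=\beta_j$ and $\beta_0^*=\alpha_0$. Impose
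$$\omega\,x\,u=1,\qquad u\,y^*u'=1,\qquad u'z\,\bar\omega=1.\tag{11}$$
**From now on $\Sigma$ consists of the first and last rows of (10) and the equations (11).**

*A solution from a satisfying assignment.* We work in $\mathbb Q(\tau)$. Put $(\alpha_i,\beta_i)=(\tau^{-1},1-\tau^{-1})$ if $i=0$ or variable $i$ is true, and interchange the two values if it is false. Then $\sigma_0=\tau^2/(\tau-1)$, and $\sigma_j$ has degree $(-2)^j$. Put $\omega=\tau^5$. Equations (11) give
$$u=\frac1{\omega x},\qquad u'=\omega\sigma_0xy,\qquad\bar\omega=\frac1{\omega\sigma_0xyz}.$$
The product $xyz=\tau^{-1}(1-\tau^{-1})^2$ is the same for all triples, so we have a solution.

Assign the nominal degrees $d_{\sigma_j}=(-2)^j$, and $d_x=0$ for all other unknowns. No unknown equals 0 or 1. For every unknown $x$, both $\deg x-d_x$ and $\deg(1-x)-\max\{0,d_x\}$ are bounded by an absolute constant.

Extend the degree to Laurent polynomials in the indeterminates by taking the largest degree of a coefficient, with $\deg0=-\infty$. Its negative is a valuation. So, by the three-term Plücker identity, $v=\deg\det$ has defect 0, and its support defines a matroid.

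*The instance.* Define $f_0$ from the polynomials of Lemma 4 by the same rule as $v$, but using $d_x$ for $\deg x$ and $\max\{0,d_x\}$ for $\deg(1-x)$. This requires no assignment. The function $f_0$ is adapted, and $\sigma_m[f_0]=2^m$. For every satisfying assignment, $v$ has the same support as $f_0$ and differs from it by at most an absolute integer constant $C_0\ge1$.

Assume that $P$ fits $(r,n)$. Apply Proposition 2 with $D=2^{m-3}$ and with $R$ equal to $C_0$ plus the largest finite $|f_0(T)|$. Let $f$ be the restriction of $\Psi f_0$ to the $r$-sets. If the formula is satisfiable, then $\Psi v\in\mathscr G(n)$ is within $C_0$ of $\Psi f_0$. By Lemma 1(b), $\operatorname{dist}(f,\mathscr V(r,n))\le C_0$.

*An assignment from an approximation.* Conversely, let $w\in\mathscr V(r,n)$ be within $D$ of $f$. Put $s=\sigma_0[\hat w]$. By Lemma 3, $\sigma_m[\hat w]=2^ms$, and this number is within $4D=2^{m-1}$ of $2^m$. Hence $s>0$. The numbers $\alpha_i[\hat w]$ and $\beta_i[\hat w]$ have sum $-s$, and their maximum with 0 is attained twice. Therefore
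$$\{\alpha_i[\hat w],\beta_i[\hat w]\}=\{0,-s\}.\tag{12}$$
The alternating sum of the three linear equations coming from (11) gives
$$x[\hat w]+y[\hat w]+z[\hat w]=-s-\omega[\hat w]-\bar\omega[\hat w].$$
The right-hand side does not depend on the triple. For $(\alpha_0,\beta_0,\beta_0)$ the left-hand side is $-s$ or $-2s$. So the number of indices with $\alpha_i[\hat w]=-s$ is either 1 in every triple of the formula or 2 in every triple. In both cases the formula is satisfiable.

*The parameters.* Taking all $\theta_i=1/11$, we see that $P$ fits whenever
$$|P|\le M:=\max\{n/2,\ N^{1/11}n^{-C}\}.$$
By considering whether $N\ge n^{22C}$, we get $M\ge(n+N^{1/(22C)})/4$. Choose $m$ to be a sufficiently small constant fraction of $M$. Then $P$ fits for all formulas of size at most $m$. For small $c$ and large $n$,
$$m\ge c(n+N^c)\qquad\text{and}\qquad D\ge8r^2C_0(\Lambda+1).\tag{13}$$
The function $f/C_0$ has the required properties. For NP-hardness, take $n$ linear in the size of the formula when $r$ is fixed, and logarithmic in it when $r=\lfloor n/2\rfloor$. ∎

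*Proof of Theorem 1*(ii). Keep $m$ and $D$, and use the system
$$\sigma_0+\sigma_0=1,\qquad\sigma_j\sigma_j\sigma_{j+1}=1\quad(0\le j<m).$$
Take its real solution, in which $\sigma_0=1/2$, and set all indeterminates equal to 1. The function $f_0=\log_2|\det|$ is adapted, and its support defines a matroid. The Plücker identity gives $\delta(f_0)\le1$. Also $\sigma_m[f_0]=-2^m$.

By Proposition 2, $\varepsilon(\Psi f_0)\le4r$. By Lemma 1, the restriction $f$ of $\Psi f_0$ to the $r$-sets has $\varepsilon(f)\le8r^2$.

Suppose that $w\in\mathscr V(r,n)$ is within $D$ of $f$. The maximum of $\sigma_0[\hat w],\sigma_0[\hat w],0$ is attained twice, so $\sigma_0[\hat w]\ge0$. Hence $\sigma_m[\hat w]\ge0$. But $\sigma_m[\hat w]\le-2^m+4D<0$. So no such $w$ exists, and by (13) the function $f/(8r^2)$ is as required. ∎

*Proof of Theorem 2, except for continuity.* Take $r=\lfloor n/2\rfloor$, so that $N\ge2^n/(n+1)$. Fix $\gamma<\gamma'<\theta<1/3$. In (9), give the weight $\theta$ to each side class and the weight $(1-3\theta)/8$ to each other class. The sizes of the other classes do not depend on $m$. Thus, for some $\eta>0$ and large $n$, the configurations above fit with an even $m$ of order $2^{\gamma'n}$ and any formula of size at most $2^{\eta n}$. The second inequality of (13) then holds for $\Lambda=2^{2^{\gamma n}}$.

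Use $\Psi f_0$ on all subsets as the datum. Any member of $\mathscr G(n)$ within $D$ of it restricts to a member of $\mathscr V(r,n)$ within $D$ of $f$. Both preceding proofs now apply. ∎

The difficulty is not caused by nonrealizable valuated matroids. Let $\mathscr R(r,n)\subseteq\mathscr V(r,n)$ be the tropical Grassmannian. It consists of the functions $\log|\det|$ of $r\times n$ matrices with nonzero maximal minors, over fields with a non-Archimedean absolute value that is trivial on $\mathbb Q$.

**COROLLARY 1.** *Fix $r\ge3$, and let $\mathscr R(r,n)\subseteq K_n\subseteq\mathscr V(r,n)$ for all $n$. For some $c>0$, it is NP-hard to approximate the distance to $K_n$ within the factor $2^{cn}$.*

*Proof.* Use the case $|P|\le n/2$ of Proposition 2. It suffices to realize $\Psi v$ on the $r$-sets. The corresponding function $f_2$ is $\deg\det$ of an $r\times n$ matrix $V$, obtained from the configuration by adding zero columns and $r-3$ new unit vectors. Multiply $V$ on the right by $I+\tau^{-2L'}\Gamma$, where $\Gamma$ is a matrix of new indeterminates.

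Expand the minor on the columns $B$ by multilinearity. Each monomial of degree $j$ in $\Gamma$ has coefficient $0$ or $\pm\tau^{-2L'j}\det V_{B'}$, where $|B\setminus B'|\le j$. Every $B'$ occurs with $j=|B\setminus B'|$. So the degree of the minor is $f_2^{L'}(B)$. ∎

## 4. APPROXIMATION VIA SUBDOMINANTS

We now show what can still be achieved. We use the following case of Theorem 5 of Cook, Gerards, Schrijver, and Tardos (1986). *Let $A$ be an integer matrix with $t$ columns, whose subdeterminants are at most $\Delta$ in absolute value. If $Ax\le\eta\mathbf1$ with $\eta\ge0$, then some $x'$ satisfies $Ax'\le0$ and $\|x-x'\|\le t\Delta\eta$.*

**PROPOSITION 3.** *Given a rational function $f$ on the $r$-sets, one can find in polynomial time $w\in\mathscr V(r,n)$ with $\|f-w\|\le N2^N\delta(f)$. For each fixed $r\ge3$ one can achieve*
$$\|f-w\|\le2^{O(n^{r-2}\log n)}\,\delta(f).$$

*Proof.* For each relation, order the three sums (1) of $f$. Require that for $w$ the first two be equal and at least as large as the third. These conditions define a polyhedral cone in $\mathscr V(r,n)$, and $f$ violates each of them by at most $\delta(f)$. Every row of the system has four entries $\pm1$, so $\Delta\le2^N$ by Hadamard's inequality. A nearest point of the cone, found by linear programming, gives the first bound.

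For the second, fix $o\in X$. For each $(r-2)$-set $S$ choose a base point $z=z_S\notin S$, with $z=o$ whenever $o\notin S$. The Farris transform
$$u_S(a,b)=f(Sab)-f(Sza)-f(Szb)$$
satisfies $u_S(a,b)\le\max\{u_S(a,c),u_S(b,c)\}+\delta(f)$. Its subdominant ultrametric is the bottleneck distance. By repeatedly halving a bottleneck path, we see that the subdominant is within $\lceil\log_2n\rceil\delta(f)$ of $u_S$. Retain its dendrogram, and write $a\vee b$ for the lowest common ancestor of $a$ and $b$.

Introduce the following variables:

- a height $h_S$ for each inner node of each dendrogram;
- a number $p_S(a)$ for each $S\ni o$ and $a\notin Sz$;
- a value $w(B)$ for each $r$-set $B\not\ni o$.

For $S\ni o$ define the linear forms
$$w_S(Sza)=p_S(a),\qquad w_S(Sab)=p_S(a)+p_S(b)+h_S(a\vee b).$$
For each $B\ni o$, let $w(B)$ denote one fixed form $w_S(B)$ with $o\in S\subset B$. Require that heights be nondecreasing towards the roots, and that
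$$\begin{aligned}
w(B)&=w_S(B)&&\text{if }o\in S\subset B,\\
w(Sab)&=w(Soa)+w(Sob)+h_S(a\vee b)&&\text{if }o\notin Sab.
\end{aligned}$$
In any solution, the Farris transform of every slice of $w$ obeys the ultrametric inequality. Hence $w\in\mathscr V(r,n)$ by Lemma 1 of Chepoi and Fichet (2000). The values read from $f$ and from the subdominants violate each condition by $O(\delta(f)\log n)$.

The system has $O(n^r)$ rows and columns, and each row has bounded $l_1$-norm. Only $O(n^{r-2})$ columns belong to the variables $p_S$ and $h_S$ with $o\in S$. In the other columns, each row has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. Those columns therefore form a totally unimodular matrix. Expanding a subdeterminant along the exceptional columns gives $\Delta\le n^{O(n^{r-2})}$. So minimizing $\|f-w\|$ over the system gives the second bound. ∎

Since $\delta(f)\le4\operatorname{dist}(f,\mathscr V(r,n))$, these bounds, multiplied by 4, are also approximation factors. The first argument applies equally to (2): choose a best exchange for each $U,V,a$ and impose it without error. This gives $\operatorname{dist}(F,\mathscr G(n))\le2^n4^{2^n}\varepsilon(F)$.

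Let $\kappa(r,n)$ be the least constant such that $\operatorname{dist}(f,\mathscr V(r,n))\le\kappa(r,n)\,\delta(f)$ for all real $f$. Gromov's lemma says that $\kappa(2,n)=O(\log n)$. Combining our upper and lower bounds, we obtain the following.

**COROLLARY 2.** *As $n\to\infty$,*
$$2^{\Omega(n)}\le\kappa(3,n)\le2^{O(n\log n)},$$
*and $\kappa(r,n)=2^{N^{\Theta(1)}}$ uniformly for $3\le r\le n-3$. The analogous constant for $\mathscr G(n)$ and the exchange error is $2^{2^{\Theta(n)}}$.*

We have not determined whether the logarithm is needed in rank three, nor the best exponent of $N$.

## 5. CONTINUOUS SOLUTIONS

Chepoi and Fichet end by asking for a distinguished element among the best approximations. A minimal demand on such a choice is that it vary continuously with the data; for trees, see Moulton and Steel (1999). In higher rank this demand alone forces an exponential loss, whatever computing time is allowed.

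*Proof of Theorem 1*(iii) *and of the remaining part of Theorem 2.* Apply the construction of Theorem 1(i) to the formula with one variable and no triples. Both assignments satisfy it. They give two members $v_0,v_1$ of the reference set $K$, each within $C_0$ of the datum $f$. The quotient
$$\alpha_1[\hat w]\,/\,\sigma_0[\hat w]$$
equals $0$ for $w=v_0$ and $-1$ for $w=v_1$.

Suppose that a continuous map $\Phi$ into $K$ achieves the factor $\Lambda$. Then $\Phi$ fixes $v_0$ and $v_1$. Every point of the segment $[v_0,v_1]$ is within $C_0$ of $f$, and also within $C_0$ of one of the two ends. The image of the segment is therefore a path in $K$ that stays within $C_0(\Lambda+1)\le D$ of $f$.

Along this path $\sigma_0[\hat w]$ is positive, so the quotient is continuous. By (12) it takes only the values $0$ and $-1$. It takes both at the ends of the path, which is a contradiction. ∎
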